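\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Any lower semicontinuous number of modes]{Symmetric log-concave smoothing of a symmetric bimodal distribution can give any lower semicontinuous number of modes on a compact range of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent random variables with smooth symmetric densities, the first log-concave and the second bimodal. Arnal showed that $X+Y$ can have arbitrarily many modes. This note determines how the number of modes of $hX+Y$ can depend on $h$, when $h$ ranges over a compact interval $I\subset(0,\infty)$. A function $N:I\to\{1,2,\dots,\infty\}$ occurs for some such pair if and only if it is lower semicontinuous. In particular, a single pair can produce every finite number of modes as well as infinitely many, and the set of $h\in I$ for which $hX+Y$ is unimodal can be any closed set.
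\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A standard way of exploring the shape of a density $g$ is to convolve it with the rescalings $f_h(x)=h^{-1}f(x/h)$ of a kernel $f$, and to follow the number of modes of $f_h*g$ as the scale $h$ varies. This number is under control in two classical situations. If $f$ is log-concave and $g$ is unimodal, it is always $1$ (see \cite{Ibr}). If $f$ is Gaussian, it is a nonincreasing function of $h$ (see \cite{Sch} and \cite{Sil}).

Outside these situations, convolution can create modes. Sato found unimodal distributions whose convolution squares have any finite number of modes or infinitely many \cite{Sat93}, and L\'evy processes that are multimodal at times $0<t<1$, unimodal at time $1$ and $n$-modal at time $2$ \cite{Sat94}. A sum of two translates of a log-concave density can be constant on an interval (see \cite[Section 5.5]{PW}). Hall, Minnotte and Zhang \cite{HMZ} showed that for the Epanechnikov and biweight kernels, the number of modes fails to be monotone in $h$ even when the smoothed distribution has only two atoms.

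Our starting point is the work of Arnal \cite{Arn}. For every $n$, he constructed a smooth symmetric log-concave density and a smooth symmetric bimodal density whose convolution has at least $n$ modes. He obtained exactly $n$ modes in the discrete setting, and sketched how to do so in the smooth one. His pair depends on $n$ and is considered at one scale. We show that, within the same class of densities, the exact number of modes can be prescribed at all the scales of a compact interval simultaneously. The only constraint is that a mode survives small changes of scale.

\begin{thm}\label{Main}
Let $I=[h_-,h_+]$ with $0<h_-<h_+<\infty$, and let $N:I\to\{1,2,\dots,\infty\}$. The following are equivalent.
\begin{enumerate}
\item The function $N$ is lower semicontinuous.
\item There are positive $C^\infty$ probability densities $f$ and $g$ on $\R$, both symmetric about $0$, with $f$ log-concave and $g$ strictly bimodal, such that $f_h*g$ has exactly $N(h)$ modes for every $h\in I$.
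\end{enumerate}
In \textup{(2)}, one can also require that $(\log f)''<0$ everywhere, and that every nonzero critical point of $f_h*g$ be nondegenerate for every $h\in I$.
\end{thm}

Constant functions $N$ already give the smooth statement with exactly $n$ modes. Other choices give the following examples.

\begin{cor}\label{Examples}
For $I$ as above, each of the following holds for some pair $(f,g)$ with the properties in Theorem \ref{Main}.
\begin{enumerate}
\item For every $n\in\{1,2,\dots,\infty\}$, there is a nonempty open subinterval of $I$ on which $f_h*g$ has exactly $n$ modes.
\item The density $f_h*g$ is unimodal for $h$ in a prescribed closed subset of $I$, and has infinitely many modes for every other $h\in I$.
\item The density $f_h*g$ has exactly $q$ modes if $h=p/q\in I$ in lowest terms, and infinitely many modes if $h\in I$ is irrational.
\end{enumerate}
\end{cor}

\begin{remark}
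Both $f$ and $g$ depend on $N$, and we claim nothing about scales outside $I$ or about the depth of the valleys. The theorem would be false as stated for $I=(0,\infty)$, since $f_h*g$ has at least two modes for small $h$. The kernels of \cite{Arn} are uniform or approximate the uniform density, and we show in Remark \ref{Uniform} that the uniform kernel is subject to an additional integral constraint.
\end{remark}

The parity of the number of modes of a symmetric density is decided at the origin, and in Theorem \ref{Main} both parities may occur on dense sets of scales. We therefore let all new critical points be born at the origin. If $(f_h*g)'$ vanishes there to high order for all $h\in I$, a small term of lower order creates critical points at selected scales. This uses up two orders of vanishing. The main step is to win them back, by adding rapid oscillations to both $f$ and $g$, without changing the number of critical points at any scale in $I$. We then alternate the two operations and pass to the limit. Iterations with faster and faster oscillations go back at least to Nash \cite{Nas}.

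Section \ref{Defs} fixes the terminology. Section \ref{Zeros} contains two lemmas on zeros, and Section \ref{Pert} constructs the perturbations. The two operations are described in Section \ref{Finite}, and Theorem \ref{Main} is proved in Section \ref{General}.

\section{Definitions}\label{Defs}

The \textit{number of modes} of a continuous density $F$ is the supremum of the integers $n\ge1$ for which there are points $x_1<y_1<x_2<\dots<y_{n-1}<x_n$ with
\begin{equation}\label{modes}
F(y_i)<\min\big(F(x_i),F(x_{i+1})\big),\qquad 1\le i<n.
\end{equation}
Thus a flat top is counted once. If $F$ is $C^1$ with finitely many critical points, this is its number of local maxima. An even density is \textit{strictly bimodal} if, for some $a>0$, it is strictly increasing on $[0,a]$ and strictly decreasing on $[a,\infty)$. A function $N$ with values in $\Z\cup\{\infty\}$ is \textit{lower semicontinuous} if $\{N\ge n\}$ is open for every $n\in\Z$.

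After rescaling $f$, we may assume that $I=[1,H]$ with $H>1$, and we do so throughout. We write $Q=[0,3]\times I$. Multiplying $f$ and $g$ by positive constants does not affect the modes, so we normalize them only at the end.

We set
\begin{equation}\label{star}
(f\star g)(x,h)=(f_h*g)(x)=\int_\R f(t)g(x-ht)\,dt=\frac1h\int_\R f\Big(\frac{x-y}{h}\Big)g(y)\,dy
\end{equation}
and
$$W[f,g]=-\partial_x(f\star g).$$
The function $W[f,g]$ is bilinear in $(f,g)$, and it is odd in $x$ when $f$ and $g$ are even. The two integrals in \eqref{star} allow us to put all derivatives on either factor.

A pair $P=(f,g)$ of positive even Schwartz functions is \textit{admissible} if $(\log f)''<0$ on $\R$ and
$$g''(0)>0,\qquad g'>0\text{ on }(0,2),\qquad g'<0\text{ on }(2,\infty),\qquad g(0)>g(3).$$
For such a pair, $g(y)>g(y')$ whenever $y'>\max(3,|y|)$. Hence
\begin{equation}\label{tail}
W[f,g](x,h)=\frac1h\int_0^\infty|f'(t)|\big(g(x-ht)-g(x+ht)\big)\,dt>0\qquad\text{for }x\ge3.
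\end{equation}

A \textit{modification} of $(f,g)$ is a pair $(f+\varphi,g+\gamma)$, where $\varphi$ and $\gamma$ are smooth, even and supported in $[-1,1]$. If modifications $P_n$ of an admissible pair $P$ converge to $P$ in $C^2$, then they are admissible for large $n$, and $W[P_n]\to W[P]$ in $C^1(Q)$.

The symbol $O(x^m)$ denotes $x^m$ times a smooth function of $(x,h)$. We often use the following consequence of Taylor's formula: if $E_n=O(x^m)$ and $E_n\to0$ in $C^\infty([-\eta,\eta]\times I)$, then $E_n/x^m\to0$ in the same space.

Let $D<T$ be odd positive integers. A smooth function $W$ on $\R\times I$, odd in $x$, is \textit{of type $(D,T)$} if the following two conditions hold.
\begin{itemize}
\item We have $W(x,h)=\theta(h)x^D+\sigma(h)x^T+O(x^{T+2})$, where the \textit{coefficients} $\theta$ and $\sigma$ have no common zero in $I$.
\item For every $h\in I$, we have $W(3,h)>0$, and the zeros of $W(\cdot,h)$ in $(0,3]$ are simple.
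\end{itemize}
The number $z(h)$ of these zeros is then finite, and we call $z$ the \textit{zero count} of $W$. Looking at the sign of $W$ just to the right of $0$, we get
\begin{equation}\label{parity}
(-1)^{z(h)}=\begin{cases}\sgn\theta(h)&\text{if }\theta(h)\ne0,\\ \sgn\sigma(h)&\text{if }\theta(h)=0.\end{cases}
\end{equation}

Finally, a pair $(f,g)$ is \textit{of type $(D,T)$} if it is admissible, if $f$ and $g$ coincide with polynomials near $0$, and if $W[f,g]$ is of type $(D,T)$. Its coefficients and zero count are those of $W[f,g]$.

\section{Counting zeros}\label{Zeros}

Call a function $W(x,h)$ \textit{$\eta$-tame} if, for every $h\in I$, the function $W(\cdot,h)$ has either no zero in $(0,\eta]$ or a single one, which is simple.

\begin{lemma}\label{TwoTerms}
Let $\theta,\sigma$ be continuous functions on $I$ with no common zero, and let $C>0$. There is $\delta>0$ with the following property. Let $\eta>0$, let $\psi_1,\psi_2$ be positive $C^1$ functions on $(0,\eta]$, put $\lambda_i=x\psi_i'/\psi_i$, and let $R$ be a $C^1$ function on $(0,\eta]\times I$. If
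$$|\lambda_1|\le C,\qquad\lambda_2\ge\lambda_1+1,\qquad\psi_2\le\delta\psi_1,\qquad|R|+|x\partial_xR|\le\delta\psi_2,$$
then $W=\theta(h)\psi_1(x)+\sigma(h)\psi_2(x)+R(x,h)$ is $\eta$-tame.
\end{lemma}

\begin{proof}
Let $c=\min_I(|\theta|+|\sigma|)>0$. At a zero of $W$ we have $|\theta|\le\delta(|\sigma|+\delta)$, so $|\sigma|\ge c/2$ if $\delta$ is small. At such a point,
$$x\partial_xW=x\partial_xW-\lambda_1W=\sigma(\lambda_2-\lambda_1)\psi_2+x\partial_xR-\lambda_1R.$$
If $(1+C)\delta<c/2$, this is nonzero and has the sign of $\sigma(h)$. So all the zeros of $W(\cdot,h)$ in $(0,\eta]$ are simple and are crossed in the same direction. There is therefore at most one.
\end{proof}

Taking $\psi_1=x^D$ and $\psi_2=x^T$ shows that a function of type $(D,T)$ is $\eta$-tame for small $\eta$.

\begin{lemma}\label{Compare}
Let $W$ be of type $(D,T)$, with zero count $z$. Let $W_n\to W$ in $C^1(Q)$, and assume that there is $\eta>0$ such that $W_n$ is $\eta$-tame for all large $n$. Let $z_n(h)$ be the number of zeros of $W_n(\cdot,h)$ in $(0,3]$.
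\begin{enumerate}
\item Every $h_0\in I$ has a neighborhood on which $z$, and $z_n$ for all large $n$, take only the values $z(h_0)$ and $z(h_0)+1$. In particular, $z$ is lower semicontinuous.
\item For all large $n$ and all $h\in I$, the zeros of $W_n(\cdot,h)$ in $(0,3]$ are simple, and $|z_n(h)-z(h)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $h_0$. Choose $0<\eta'<\min(\eta,3)$ so that $W$ is $\eta'$-tame and $W(\cdot,h_0)$ has no zero in $(0,\eta']$. For $h$ close to $h_0$ and $n$ large, both $W(\cdot,h)$ and $W_n(\cdot,h)$ are $C^1$-close to $W(\cdot,h_0)$. Hence each has exactly $z(h_0)$ zeros in $[\eta',3]$, all simple. Each has at most one more zero in $(0,\eta')$, again simple. This proves (1), and (2) follows by compactness of $I$.
\end{proof}

The assertions about $z$ alone hold for every function of type $(D,T)$, as one sees by taking $W_n=W$.

\section{Perturbations}\label{Pert}

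The first lemma says that a small error in $W$ can be cancelled exactly, to any given order at $x=0$, for all $h\in I$ at once. It rests on writing a smooth function as a convolution of two smooth functions. Such factorizations are the subject of \cite{RST} and \cite{DM}; we only need the elementary periodic case.

\begin{lemma}\label{Correction}
Let $m\ge1$ and $q\ge0$ be integers, and let $\delta>0$. There is $\rho\in(0,\delta)$ with the following property. Let $\eta>0$, and let $E_n$ be odd in $x$ and tend to $0$ in $C^\infty([-\eta,\eta]\times I)$. Then there are smooth even functions $\varphi_n,\gamma_n$, supported in $\{\rho\le|t|\le\delta\}$ and tending to $0$ in $C^\infty$, such that
$$W[f+\varphi_n,g+\gamma_n]=W[f,g]-E_n+O(x^{2m+1})$$
for all even Schwartz functions $f,g$ that coincide on $[\rho,\delta]$ with polynomials of degree at most $q$.
\end{lemma}

\begin{proof}
We omit the index $n$. All cutoff functions and scales below are independent of it.

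\textit{Step 1: one derivative.} We claim that there is $\Lambda>1$, depending only on $H$, such that for $k\ge1$ and $a\in C^\infty(I)$ one can find smooth even $u,v$, supported in $\{\Lambda^{-1}\le|t|\le\Lambda\}$, with
\begin{equation}\label{onejet}
\partial_x^{2k}(u\star v)(0,h)=a(h),\qquad h\in I,
\end{equation}
in such a way that $u,v\to0$ in $C^\infty$ when $a\to0$ in $C^\infty$.

Fix $L>\log H$. There is a continuous linear extension operator from $C^\infty([0,\log H])$ to $C^\infty(\R)$ (see \cite{See}). Applying it, cutting off and periodizing, we extend $\zeta\mapsto a(e^\zeta)$ to a smooth $L$-periodic function $A(\zeta)=\sum_\ell A_\ell e^{2\pi i\ell\zeta/L}$ that depends continuously and linearly on $a$. Put
$$U(\zeta)=\sum_{A_\ell\ne0}|A_\ell|^{1/2}e^{2\pi i\ell\zeta/L},\qquad V(\zeta)=\sum_{A_\ell\ne0}\frac{A_\ell}{|A_\ell|^{1/2}}e^{2\pi i\ell\zeta/L}.$$
These functions are real and smooth, and $L^{-1}\int_0^LU(\zeta)V(\zeta+\zeta')\,d\zeta=A(\zeta')$. They tend to $0$ in $C^\infty$ when $A$ does, because this convergence means that $\sup_\ell(1+|\ell|)^r|A_\ell|\to0$ for every $r$.

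Fix $\omega\in C_c^\infty(\R)$ with $\sum_{\ell\in\Z}\omega(\cdot+\ell L)=1/(2L)$. For $t>0$, let $u(t)=t^{-1}\omega(\log t)U(\log t)$. For $y>0$, let $v(y)$ be the $2k$-fold primitive of $V(\log y)$ based at $y=1$, multiplied by a fixed function in $C_c^\infty(0,\infty)$ that equals $1$ near $\{he^\zeta:h\in I,\ \zeta\in\operatorname{supp}\omega\}$. Extend $u$ and $v$ evenly. Then
$$\partial_x^{2k}(u\star v)(0,h)=2\int_0^\infty u(t)V(\log(ht))\,dt=A(\log h)=a(h),$$
which proves the claim.

\textit{Step 2: several derivatives.} For $1\le k\le m$, let $u_k,v_k$ solve \eqref{onejet} with $a(h)=\partial_x^{2k-1}E(0,h)$. Fix $m^2+2$ scales $\lambda\in(0,\delta/(2H\Lambda)]$, any two of which differ by a factor of at least $2H\Lambda^2$, and consider the sets $\Sigma_\lambda=\{\lambda/\Lambda\le|t|\le\Lambda\lambda\}$. If two functions are supported in two different sets $\Sigma_\lambda$, their $\star$-product vanishes near $\{0\}\times I$.

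Label $m^2$ of the scales as $\lambda_{ki}$, for $1\le k,i\le m$. Since Vandermonde matrices are invertible, there are numbers $c_{ki}$ such that, for $1\le k,l\le m$, the sum $\sum_ic_{ki}\lambda_{ki}^{-2l}$ is $1$ if $k=l$ and $0$ otherwise. Set
$$\varphi(t)=\sum_{k,i}c_{ki}\lambda_{ki}^{-1}u_k(t/\lambda_{ki}),\qquad\gamma(y)=\sum_{k,i}v_k(y/\lambda_{ki}).$$
Near $x=0$ we have $(\varphi\star\gamma)(x,h)=\sum_{k,i}c_{ki}(u_k\star v_k)(x/\lambda_{ki},h)$. Hence $\partial_x^{2l}(\varphi\star\gamma)(0,h)=\partial_x^{2l-1}E(0,h)$ for $1\le l\le m$. Since $E$ and $W[\varphi,\gamma]$ are odd in $x$, this gives
\begin{equation}\label{jets}
W[\varphi,\gamma]=-E+O(x^{2m+1}).
\end{equation}

\textit{Step 3: the cross terms.} Let $\lambda$ be one of the two unused scales. Fix smooth even functions $e_0,\dots,e_q$, supported in $\Sigma_\lambda$, such that the matrix $(\int_0^\infty t^je_i\,dt)_{0\le i,j\le q}$ is the identity. Subtract $\sum_j(\int_0^\infty t^j\varphi\,dt)e_j$ from $\varphi$. Do the same to $\gamma$, using the last scale. Then \eqref{jets} still holds, $\varphi$ and $\gamma$ still tend to $0$, and
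\begin{equation}\label{moments}
\int_0^\infty t^j\varphi(t)\,dt=\int_0^\infty t^j\gamma(t)\,dt=0,\qquad0\le j\le q.
\end{equation}
Let $\rho$ be the smallest scale divided by $2H\Lambda$. Both functions are supported in $\{2H\rho\le|t|\le\delta/(2H)\}$. For $|x|\le\rho$ and $h\in I$, the functions $t\mapsto g(x-ht)$ and $y\mapsto f((x-y)/h)$ are polynomials of degree at most $q$ on each of the two components of this set. By \eqref{star} and \eqref{moments}, $\varphi\star g$ and $f\star\gamma$ vanish for $|x|\le\rho$. The lemma now follows from \eqref{jets} and bilinearity.
\end{proof}

The second perturbation replaces a monomial $x^d$ by a function that vanishes to order $d+2$. For odd $d\ge3$, define
$$S_d(x)=d\int_0^x(x-y)^{d-1}(1-\cos y)\,dy,\qquad S_{d,n}(x)=n^{-d}S_d(nx).$$

\begin{lemma}\label{Profile}
The function $S_d$ is odd and positive on $(0,\infty)$. Moreover:
\begin{enumerate}
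\item $S_d(x)=x^d+p_d(x)+b_d\sin x$, where $b_d=\pm d!$ and $p_d$ is an odd polynomial of degree at most $d-2$.
\item $S_d(x)=\kappa_dx^{d+2}+\kappa_d'x^{d+4}+O(x^{d+6})$, with $\kappa_d>0$.
\item There is $c_d>0$ such that $c_d\eta^{-2}x^{d+2}\le S_{d,n}(x)\le2x^d$ whenever $0<x\le\eta$ and $n\ge1/\eta$.
\item $d-1\le xS_{d,n}'(x)/S_{d,n}(x)\le d+2$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $S_d/d!$ is the $d$-fold primitive of $1-\cos$ based at $0$, which gives the first sentence, (1) and (2). The ratio
$$S_d(x)/x^d=1-d\int_0^1(1-u)^{d-1}\cos(xu)\,du$$
is positive for $x>0$, is at most $2$, and tends to $1$ at infinity. By (2), it is therefore at least $c_d\min(1,x^2)$. This gives (3).

For (4), we may take $n=1$. Let $S(y)=y-\sin y$. We have $0\le yS'(y)\le3S(y)$ for $y\ge0$. Indeed, the second inequality is the classical Cusa--Huygens inequality $y\ge3\sin y/(2+\cos y)$, in which the difference of the two sides has derivative $(1-\cos y)^2/(2+\cos y)^2$. Now differentiate the identity
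$$S_d(x)=d(d-1)x^{d-1}\int_0^1(1-u)^{d-2}S(xu)\,du$$
to obtain (4).
\end{proof}

\begin{lemma}\label{Waves}
Let $(f,g)$ be admissible, with $f$ and $g$ polynomial near $0$. Let $d\ge7$ be odd, $a\in C^\infty(I)$ and $m\ge1$. There are $\eta_0>0$ and modifications $(f_n,g_n)$, polynomial near $0$ and converging to $(f,g)$ in $C^{(d-3)/2}$, such that on $[-\eta_0,\eta_0]\times I$,
$$W[f_n,g_n]=W[f,g]+a(h)\big(S_{d,n}(x)-x^d\big)+x^{2m+1}R_n(x,h),$$
where $R_n\to0$ in $C^\infty([-\eta_0,\eta_0]\times I)$.
\end{lemma}

\begin{proof}
Choose $\delta\le1$ and $q$ such that $f$ and $g$ are polynomials of degree at most $q$ on $[-\delta,\delta]$. Let $\rho$ be given by Lemma \ref{Correction}, and let $\eta_0=\rho/4$. Fix a smooth even function $\chi$, supported in $[-\rho,\rho]$ and equal to $1$ on $[-\rho/2,\rho/2]$.

Extend $b_da$ to an even function $b\in C_c^\infty(\R)$ that vanishes near $0$. Let $\beta$ be the real even Schwartz function with $\int_\R\beta(t)\cos(ht)\,dt=b(h)$. All the moments of $\beta$ vanish. Put
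$$\varphi_n(t)=n^{-(d-1)/2}\beta(nt)\chi(t),\qquad\gamma_n(y)=n^{-(d+1)/2}\cos(ny)\chi(y).$$
Their $C^{(d-3)/2}$ norms are at most a constant times $1/n$.

Call a sequence of functions on $[-\eta_0,\eta_0]\times I$ \textit{negligible} if the functions and each of their partial derivatives tend to $0$ uniformly, faster than every power of $n$. We examine the three new products.
\begin{itemize}
\item The sequence $f\star\gamma_n$ is negligible, by repeated integration by parts in the last integral of \eqref{star}.
\item The sequence $\varphi_n\star g$ is negligible. Indeed, removing $\chi$ makes a negligible change, since $\beta$ decays rapidly. What remains has derivatives
$$n^{-(d+1)/2}\int_\R\beta(t)(-t/n)^jg^{(i+j)}(x-ht/n)\,dt,\qquad i,j\ge0.$$
It suffices to expand $g^{(i+j)}$ at $x$ to an arbitrary order and to use the vanishing of the moments.
\item In the integral defining $\varphi_n\star\gamma_n$, both cutoff functions equal $1$ when $|t|\le\rho/(4H)$, and each differentiation costs at most a factor of order $n(1+|t|)$. Removing them thus makes a negligible change, and leaves
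$$n^{-d-1}\int_\R\beta(t)\cos(nx-ht)\,dt=n^{-d-1}b_d\,a(h)\cos(nx).$$
\end{itemize}
So $W[f+\varphi_n,g+\gamma_n]-W[f,g]$ equals $n^{-d}b_d\,a(h)\sin(nx)$ up to a negligible term. Since $n^{-d}p_d(nx)\to0$ in $C^\infty$, Lemma \ref{Profile}(1) shows that
$$E_n:=W[f+\varphi_n,g+\gamma_n]-W[f,g]-a(h)\big(S_{d,n}(x)-x^d\big)$$
tends to $0$ in $C^\infty([-\eta_0,\eta_0]\times I)$.

We can assume that $\varphi_n$ and $\gamma_n$ are polynomial near $0$. To see this, let $\pi_n$ be the Taylor polynomial of $\varphi_n$ of order $n+1$ at $0$, subtract $\chi(t/\varepsilon)(\varphi_n-\pi_n)(t)$ from $\varphi_n$, and do the same to $\gamma_n$. For fixed $n$, the subtracted terms tend to $0$ in $C^{n+1}$ as $\varepsilon\to0$. For $\varepsilon=\varepsilon(n)$ small enough, $\varphi_n$, $\gamma_n$ and $E_n$ therefore change by at most $1/n$ in $C^n$. We still have $\varphi_n,\gamma_n\to0$ in $C^{(d-3)/2}$ and $E_n\to0$ in $C^\infty$.

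The pair $(f+\varphi_n,g+\gamma_n)$ coincides with $(f,g)$ on $[\rho,\delta]$. Add to it the corrections that Lemma \ref{Correction} associates with $E_n$, and call the result $(f_n,g_n)$. The corrections vanish near $0$ and turn the error $E_n$ into an error $O(x^{2m+1})$. They change $W$ by a sequence that tends to $0$ in $C^\infty$, because $\varphi_n$ and $\gamma_n$ are uniformly bounded and \eqref{star} lets us put all derivatives on the corrections. So the new error is $x^{2m+1}R_n$, with $R_n\to0$ in $C^\infty$.
\end{proof}

\section{Finite order case}\label{Finite}

We first construct the pair from which the iteration starts.

\begin{lemma}\label{Start}
There is a pair of type $(9,11)$ whose first coefficient is positive and whose zero count is identically $0$.
\end{lemma}

\begin{proof}
Let $f_0$ be positive and even, equal to $7-|t|$ on $[-6,6]$, and smooth on $(0,\infty)$, with $(\log f_0)''<0$ there and $\log f_0$ quadratic for large $t$. Let $g_0$ be smooth, even, supported in $[-3,3]$ and equal to $y^8$ on $[-1,1]$, with $g_0'>0$ on $(0,2)$ and $g_0'\le0$ on $(2,3)$. On $Q$ we have
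$$W_0(x,h):=W[f_0,g_0](x,h)=\frac1{h^2}\int_\R\sgn(x-y)g_0(y)\,dy=\frac2{h^2}\int_0^xg_0(y)\,dy.$$
Thus $W_0/x^9$ is smooth and positive on $Q$.

Define $f_n$ from $f_0$ by replacing $|t|$, on $[-1,1]$, by its convolution with a smooth even probability density that is supported in $[-1/n,1/n]$ and is a positive constant near $0$. Let $g_*$ be a positive even Schwartz function equal to $1+y^2$ on $[-1,1]$, with $g_*'>0$ on $(0,2)$, $g_*'<0$ on $(2,\infty)$ and $g_*(3)<1$. Put $g_n=g_0+g_*/n$. The pair $(f_n,g_n)$ is admissible and polynomial near $0$, and $E_n=W[f_n,g_n]-W_0$ tends to $0$ in $C^\infty([-3,3]\times I)$.

Apply Lemma \ref{Correction} with $m=5$, $q=8$ and $\delta=1$, and take $n>1/\rho$. The corrected pairs $P_n$ are admissible for large $n$, since $f_0$, $g_0$, $g_0'$ and $-(\log f_0)''$ are all positive on $[\rho,1]$. We have $W[P_n]=W_0+O(x^{11})$ and $W[P_n]\to W_0$ in $C^\infty$. Hence $W[P_n]/x^9$ is positive on $Q$ for large $n$.
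\end{proof}

The next lemma gains two orders of vanishing.

\begin{lemma}\label{Raise}
Let $P$ be of type $(D,D+2)$, with $D\ge7$. There are modifications of $P$ of type $(D+2,D+4)$, arbitrarily close to $P$ in $C^{(D-3)/2}$, that have the same zero count as $P$ and whose first coefficient is a positive multiple of that of $P$.
\end{lemma}

\begin{proof}
We raise the order of the second term, and then that of the first.

\textit{Step 1: from $(D,D+2)$ to $(D,D+4)$.} Write $W[P]=\theta x^D+\sigma x^{D+2}+x^{D+4}R$, with $R$ smooth and even in $x$. Apply Lemma \ref{Waves} with $d=D+2$, $a=\sigma$ and $2m+1=D+6$. We get modifications $P_n$ converging to $P$ in $C^{(D-1)/2}$, and so in $C^2$, such that
$$W[P_n]=\theta x^D+\sigma S_{D+2,n}(x)+x^{D+4}(R+x^2R_n),\qquad|x|\le\eta_0.$$
We use Lemma \ref{TwoTerms} with $\psi_1=x^D$ and $\psi_2=S_{D+2,n}$. By Lemma \ref{Profile}, we have $\lambda_2\ge D+1=\lambda_1+1$, and for $x\le\eta$ and $n\ge1/\eta$,
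$$\psi_2\le2\eta^2\psi_1,\qquad x^{D+4}\le c_{D+2}^{-1}\eta^2\psi_2.$$
The functions $R+x^2R_n$ are bounded in $C^1$. So for a small fixed $\eta$, the function $W[P_n]$ is $\eta$-tame for all large $n$. Moreover,
$$W[P_n]=\theta x^D+\big(n^2\kappa_{D+2}\sigma+R(0,h)\big)x^{D+4}+O(x^{D+6}).$$
For large $n$, the second coefficient is nonzero and has the sign of $\sigma$ on the compact set $\{\theta=0\}$. By Lemma \ref{Compare}, $P_n$ is then of type $(D,D+4)$, and its zero count differs from that of $P$ by at most $1$. By \eqref{parity}, the two counts have the same parity at every $h$. They are therefore equal.

\textit{Step 2: from $(D,D+4)$ to $(D+2,D+4)$.} Fix one of the pairs obtained in Step 1. Changing notation, call it $P$ and write $W[P]=\theta x^D+\sigma x^{D+4}+x^{D+6}R$. Lemma \ref{Waves} with $d=D$, $a=\theta$ and $2m+1=D+6$ gives modifications $P_n\to P$ in $C^{(D-3)/2}$ such that, on a fixed neighborhood of $\{0\}\times I$,
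$$W[P_n]=\theta S_{D,n}(x)+\sigma x^{D+4}+x^{D+6}(R+R_n).$$
This time, take $\psi_1=S_{D,n}$ and $\psi_2=x^{D+4}$. We have $0\le\lambda_1\le D+2$ and $\lambda_2=D+4$, and for $x\le\eta$ and $n\ge1/\eta$,
$$\psi_2\le c_D^{-1}\eta^4\psi_1,\qquad x^{D+6}\le\eta^2\psi_2.$$
Again, $W[P_n]$ is $\eta$-tame for a small fixed $\eta$ and all large $n$. Finally,
$$W[P_n]=n^2\kappa_D\theta\,x^{D+2}+(\sigma+n^4\kappa_D'\theta)\,x^{D+4}+O(x^{D+6}).$$
The second coefficient equals $\sigma$ where $\theta=0$. Lemma \ref{Compare} and \eqref{parity} conclude the proof as in Step 1.
\end{proof}

Now fix a lower semicontinuous function $s:I\to\{0,1,\dots,\infty\}$, which will be $N-1$. A pair of type $(D,D+2)$, with first coefficient $\theta$ and zero count $z$, is \textit{subordinate} to $s$ if
$$z\le s\ \text{ on }I,\qquad z<s\ \text{ on }\{\theta=0\}.$$
The pair of Lemma \ref{Start} is subordinate, and Lemma \ref{Raise} preserves this property. The last lemma spends two orders of vanishing to create zeros.

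\begin{lemma}\label{Lower}
Let $P$ be a subordinate pair of type $(D,D+2)$, with $D\ge3$ and zero count $z$. Let $J\subset I$ be a closed interval such that $j:=\min_Jz<\min_Js$. There are subordinate modifications of $P$ of type $(D-2,D)$, arbitrarily close to $P$ in $C^\infty$, whose zero count is at least $j+1$ on $J$.
\end{lemma}

\begin{proof}
Let $\theta,\sigma$ be the coefficients of $P$.

\textit{Step 1: the new coefficient.} Consider the subsets
$$A=\{z=s\},\qquad Z=\{\theta=0\},\qquad K=\{h\in J:z(h)=j\}$$
of $I$. The sets $Z$ and $K$ are compact and disjoint from $A$. Put $\mu=(-1)^z$ on $A$, and $\mu=(-1)^{z+1}$ on $Z\cup K$. We claim that $A\cup Z\cup K$ is closed and that $\mu$ is continuous on it.

The function $\mu$ is constant on $K$ and equals $-\sgn\sigma$ on $Z$, so it is continuous on $Z\cup K$. It remains to consider a sequence $h_k\in A$ converging to some $h_0\in I$. For large $k$, Lemma \ref{Compare}(1) gives $z(h_k)\in\{z(h_0),z(h_0)+1\}$. In particular the integers $s(h_k)=z(h_k)$ are bounded, and lower semicontinuity gives $z(h_k)\ge s(h_0)$ for large $k$. There are two cases.
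\begin{itemize}
\item If $h_0\notin Z$, the parity of $z$ is constant near $h_0$ by \eqref{parity}. So $z(h_0)=z(h_k)\ge s(h_0)$, and $h_0\in A$.
\item If $h_0\in Z$, then $s(h_0)>z(h_0)$, and so $z(h_k)=z(h_0)+1$.
\end{itemize}
In both cases $\mu(h_k)=\mu(h_0)$ for large $k$, which proves the claim.

Thus $\{\mu=1\}$ and $\{\mu=-1\}$ are disjoint compact sets. Choose $\tau\in C^\infty(I)$ positive on the first and negative on the second. In particular, $\tau\sigma<0$ on $Z$.

\textit{Step 2: the perturbation.} Choose $\delta\le1$ and $q$ so that both functions of $P$ are polynomials of degree at most $q$ on $[-\delta,\delta]$. Apply Lemma \ref{Correction} with $E_n=-n^{-1}\tau(h)x^{D-2}$ and $2m+1=D+4$. We get modifications $P_n\to P$ in $C^\infty$, polynomial near $0$, with
$$W_n:=W[P_n]=n^{-1}\tau x^{D-2}+\theta x^D+\sigma x^{D+2}+x^{D+4}R_n,$$
where the $R_n$ are bounded in $C^1(Q)$. Therefore
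\begin{align*}
\partial_x(W_n/x^D)&=-2n^{-1}\tau x^{-3}+2\sigma x+O(x^3),\\
\partial_x(W_n/x^{D-2})&=2\theta x+O(x^3),
\end{align*}
and the remainders are bounded on $Q$ by $Cx^3$, with $C$ independent of $n$.

Choose $c>0$ such that $\tau\sigma<0$ and $|\sigma|\ge c$ wherever $|\theta|\le c$. For a small $\eta$ independent of $n$, the first derivative above does not vanish on $(0,\eta]$ when $|\theta(h)|\le c$, and the second one does not vanish there when $|\theta(h)|\ge c$. So $W_n$ is $\eta$-tame. By Lemma \ref{Compare}, for large $n$ the pair $P_n$ is of type $(D-2,D)$, with coefficients $\tau/n$ and $\theta$, and its zero count satisfies $|z_n-z|\le1$.

\textit{Step 3: the count.} On $A$, \eqref{parity} gives $(-1)^{z_n}=\sgn\tau=(-1)^z$, so $z_n=z=s$. Outside $A$, we have $z_n\le z+1\le s$. A zero of $\tau$ lies outside $A\cup Z$, and at such a point $(-1)^{z_n}=\sgn\theta=(-1)^z$, so $z_n=z<s$. Hence $P_n$ is subordinate.

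Let $h_0\in J$. By Lemma \ref{Compare}(1), we have $z_n\ge z(h_0)$ on a fixed neighborhood of $h_0$ for large $n$. If $h_0\notin K$, this gives $z_n\ge j+1$ there. If $h_0\in K$, we shrink the neighborhood so that $\sgn\tau=(-1)^{j+1}$ on it. Then \eqref{parity} excludes $z_n=j$, and again $z_n\ge j+1$. Compactness of $J$ completes the proof.
\end{proof}

\section{General case}\label{General}

\begin{proof}[Proof of Theorem \ref{Main}]
Assume (2). The density $g$ is bounded and continuous, so $(f_h*g)(x)$ is continuous in $h$ for every $x$. The strict inequalities \eqref{modes} thus persist under small changes of $h$, and $N$ is lower semicontinuous.

Assume (1), and let $s=N-1$. Consider the couples $(J,k)$ in which $J$ is a nonempty intersection of $I$ with a closed interval with rational endpoints, and $k$ is an integer with $0\le k\le\min_Js$. List them as $(J_i,k_i)_{i\ge0}$, with $k_0=0$. By lower semicontinuity,
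\begin{equation}\label{sup}
s(h)=\sup\{k_i:h\in J_i\},\qquad h\in I.
\end{equation}

We construct by induction subordinate pairs $P_i$ of type $(2i+9,2i+11)$, whose zero counts $z_i$ satisfy $z_i\ge k_i$ on $J_i$, together with numbers $\varepsilon_i>0$. Let $P_0$ be the pair of Lemma \ref{Start}.

Given $P_i$, choose $\varepsilon_i>0$, with $\varepsilon_i\le\varepsilon_{i-1}/2$ if $i\ge1$, so that every modification $P$ of $P_i$ with $\|P-P_i\|_{C^2}\le2\varepsilon_i$ has the following properties.
\begin{enumerate}
\item[(a)] The pair $P$ is admissible.
\item[(b)] For $h\in I$, the zeros of $W[P](\cdot,h)$ in $[2^{-i},3]$ are simple.
\item[(c)] For $h\in J_i$, the function $W[P](\cdot,h)$ has at least $k_i$ zeros in $(0,3)$.
\end{enumerate}
For (b), this is possible because $|W[P_i]|+|\partial_xW[P_i]|$ is positive on the compact set $[2^{-i},3]\times I$. For (c), note that for each $h_0\in J_i$ there are $k_i+1$ points of $(0,3]$ at which $W[P_i](\cdot,h_0)$ takes nonzero values of alternating signs. These signs persist for $(P,h)$ close to $(P_i,h_0)$, and $J_i$ is compact.

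To construct $P_{i+1}$, start from $P_i$. As long as the minimum of the zero count on $J_{i+1}$ is less than $k_{i+1}$, apply Lemma \ref{Raise} and then Lemma \ref{Lower}. Each such round preserves the type and subordination, and increases this minimum, so there are at most $k_{i+1}$ rounds. Then apply Lemma \ref{Raise} once more, and call the result $P_{i+1}$. Lemma \ref{Raise} has only been used with $D=2i+9$, so each of these finitely many changes can be made arbitrarily small in $C^{i+3}$. We can therefore require that
$$\|P_{i+1}-P_i\|_{C^{i+3}}\le\varepsilon_i.$$

The pairs $P_i$ are smooth, agree outside $[-1,1]$, and converge in every $C^r$. Their limit $P=(f,g)$ is thus a modification of each $P_i$, with $\|P-P_i\|_{C^2}\le2\varepsilon_i$. It satisfies (a), (b) and (c) for every $i$.

Fix $h\in I$. By \eqref{tail} and (b), all the positive zeros of $W[P](\cdot,h)$ lie in $(0,3)$ and are simple. By (c) and \eqref{sup}, there are at least $s(h)$ of them. Conversely, any finite set of $k$ such zeros yields $k$ zeros of $W[P_i](\cdot,h)$ for large $i$, so that $k\le z_i(h)\le s(h)$. There are therefore exactly $s(h)$ positive zeros.

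Normalize $f$ and $g$ to have integral $1$. By (a), they have the required shapes, and we have just seen that all the nonzero critical points of $f_h*g$ are nondegenerate. If $s(h)$ is finite, the odd function $(f_h*g)'$ has exactly $2s(h)+1$ zeros, changes sign at each of them, and is negative near $+\infty$. So $f_h*g$ has exactly $s(h)+1=N(h)$ modes. If $s(h)=\infty$, the positive critical points form a sequence decreasing to $0$, along which strict local maxima and minima alternate. So $f_h*g$ has infinitely many modes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Examples}]
For (1), choose disjoint nonempty open intervals $I_n\subset I$ for $n\in\{1,2,\dots,\infty\}$, and let $N=n$ on $I_n$ and $N=1$ elsewhere. This function is lower semicontinuous, and so is the one described in (2). For the function described in (3), the set $\{N\le n\}$ is finite for every integer $n$. Theorem \ref{Main} applies in all three cases.
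\end{proof}

\begin{remark}\label{Uniform}
Example (1) and example (3) of Corollary \ref{Examples} are impossible with the uniform kernel. Let $f$ be uniform on $[-1,1]$, let $g$ be a positive, continuous, even and strictly bimodal density with modes $\pm a$, and let $N(h)$ be the number of modes of $f_h*g$. We claim that
$$\int_0^\infty\big(N(h)-3\big)_+\,dh\le a,$$
so that $N$ is finite almost everywhere.

For $l\in[0,a]$, define $r(l)\ge a$ by $g(r(l))=g(l)$. The function $r$ is continuous and decreasing. A point $x>0$ is critical for $f_h*g$ exactly when $g(x+h)=g(|x-h|)$, and then $l=|x-h|$ lies in $[0,a)$ and $x+h=r(l)$. If $x\ge h$, this gives $r(l)-l=2h$, which has at most one solution. If $x<h$, it gives $M(l)=h$, where $M(l)=(r(l)+l)/2$. Hence $N(h)\le\nu(h)+2$, where $\nu(h)$ is the number of solutions of $M(l)=h$.

By Banach's indicatrix theorem \cite{Ban}, $\int\nu(h)\,dh$ equals the total variation of the continuous function $M$. Since $\nu\ge1$ between $M(0)$ and $M(a)$, the integral of $(\nu-1)_+$ is at most twice the positive variation of $M$. This positive variation is at most $a/2$ because $r$ decreases, which proves the claim.
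\end{remark}

\end{document}
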